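# Structural dissection of Erdős–Rényi networks: a linear-to-cubic transition for identical and random link weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural dissection finds driver nodes by removing leaves and then eliminating the remaining core through updates of the link weights. We ask how cheaply the core can be eliminated. For directed and undirected Erdős–Rényi networks with $N$ nodes and link probability $c/N$, we prove that the optimal cost is, with high probability, $O(N)$ for $c<e$ and $\Theta(N^3)$ for $c>e$. The lower bound holds over every field and for every order of elimination in the core, and it counts only entries that survive exact cancellation. It covers identical weights, random weights independent of the network, and weights chosen by an adversary from lists of bounded size fixed in advance. In these cases linearly many steps must use a row and a column of linear degree, so extending leaf removal to nodes of any sublinear degree does not move the threshold. For unrestricted nonzero weights we prove the weaker statement that a node of linear degree must appear.

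---

When zero is the eigenvalue of largest geometric multiplicity, the number of driver nodes of a network equals the corank of its weighted adjacency matrix [1]. Shen, Wang, Zhao and Lai [2] compute it by a structural dissection process (SDP). The first-order SDP removes leaves. On Erdős–Rényi (ER) networks it stalls on a macroscopic core when $c>e$ [3–5]. The second-order SDP then takes a node of smallest degree and turns it into a leaf by updating nearby weights. Since each step is local, Ref. [2] describes both stages as highly efficient.

Weight updates, however, create and destroy links. Can the order of the steps be chosen so that the core stays sparse? In particular, if nodes of degree $2,3,\dots$ may be eliminated as well as leaves, is there a sequence of new thresholds above $e$?

The closest earlier work concerns fill-in in Gaussian elimination. Duff [6] estimated it for random sparse matrices. Lipton, Rose and Tarjan [7] proved that most graphs of sufficiently large constant mean degree have quadratic fill-in in every order, in a model with diagonal pivots and no cancellation. Braunstein et al. [8] used statistical physics and simulation to relate a jump in elimination cost to the failure of leaf removal in random systems over finite fields. Work on the rank does account for cancellation. The rank is known up to $o(N)$ over all fields [9,10], and exactly over the reals for unweighted networks with $c\ne e$ [11]. These results do not control the exponentially many intermediate matrices that elimination can produce.

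Cancellation is the main difficulty. A product of two sparse triangular matrices can be eliminated in linear time, whatever fill-in its pattern predicts. Even for generic weights, one step can erase a whole block of rank one that an earlier step created. A count of predicted fill-in therefore gives no lower bound on the true cost. Here we bound the true cost, and we do so for all $c>e$.

## Results

**Dissection as a sequence of pivots.** Each unordered pair of nodes (undirected case) or ordered pair (directed case) is linked independently with probability $c/N$. The mean degree $\langle k\rangle$ is thus $c$ or $2c$. Links carry nonzero weights in a field $\mathbb F$, and the adjacency matrix is symmetric in the undirected case. "With high probability" (whp) refers to $N\to\infty$ with $c$ fixed.

A *pivot* at a nonzero entry $S_{ij}$ of the current matrix deletes row $i$ and column $j$ and makes the updates

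$$S_{i'j'}\leftarrow S_{i'j'}-S_{i'j}S_{ij'}/S_{ij}.$$

This is the weight update of Ref. [2], repeated until a leaf appears and followed by removal of that leaf. The two *degrees* $d,d'$ of the pivot are the numbers of nonzero entries in its row and its column. Its *cost* is the number of updates, $(d-1)(d'-1)$. First-order steps are the pivots with $\min(d,d')=1$. Removing an undirected leaf amounts to two of them.

A *dissection* performs first-order steps until none is available, as in Ref. [2], and then performs arbitrary pivots until the matrix is zero. The nonzero part left by the first stage does not depend on the order of the steps [5]. We call it the *core matrix* $A$, with row set $R$ and column set $C$.

To specify the weights, give each potential link a list of at most $q$ nonzero elements of $\mathbb F$ before the network is drawn. The field and the lists may depend on $N$. A weighting is *admissible* if each link takes a value from its list. The values may be chosen after seeing the network. The case $q=1$ includes identical weights and, by conditioning, any nonzero random weights independent of the network. Over a fixed finite field, all weightings are admissible for a suitable $q$.

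**Linear-to-cubic transition.** Our main result is the following.

**Theorem 1.** *Fix $c>e$ and $q$. There is $a=a(c,q)>0$ such that whp, for every admissible weighting, every dissection contains at least $aN$ pivots whose two degrees are both at least $aN$.*

**Corollary.** *Fix $c\neq e$ and $q$. Whp the following hold for all admissible weightings.*

1. *If $c<e$, every dissection costs $O(N)$.*
2. *If $c>e$, every dissection costs $\Theta(N^3)$ and passes through a matrix with $\Theta(N^2)$ nonzero entries.*
3. *If $c>e$, a dissection restricted to pivots with $\min(d,d')<aN$ stalls on a matrix of rank at least $aN$.*

Thus the eliminations of degree $2,3,\dots$ all share the threshold of leaf removal.

**Limits to cancellation.** Every column that appears during a dissection is a combination $Ay$ of core columns. It may be sparse because $y$ has few nonzero coordinates, or because a long combination cancels almost everywhere. The next theorem limits the second mechanism to a bounded number of independent occurrences, as long as some positive fraction of the columns is untouched.

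**Theorem 2.** *Fix $c>e$, $q$ and $\alpha>0$. There are $\gamma>0$ and an integer $K$ such that whp, for every admissible weighting, no $K$-dimensional space $V\subseteq\mathbb F^C$ has all three of the following properties.*

1. *Every nonzero $y\in V$ has at least $\alpha N$ nonzero coordinates.*
2. *All $y\in V$ vanish on a common set of at least $\alpha N$ columns.*
3. *All $Ay$, $y\in V$, are supported on a common set of at most $\gamma N$ rows.*

*The same holds for the transpose of $A$.*

The proof shows that a core containing such a space has a description too short for a random graph. The first mechanism is treated separately. We show that short combinations of rows and of columns cannot jointly account for nearly all of the late pivots.

**Unrestricted weights.** Only Theorem 2 uses the lists. Without them, we can still show that degrees cannot stay small.

**Theorem 3.** *Fix $c>e$. There is $a=a(c)>0$ such that whp, for every field and every choice of nonzero weights, every dissection produces a row with at least $aN$ nonzero entries. The same holds for columns.*

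Complete proofs are given in Supplementary Notes 1–6.

## Discussion

For identical and random weights, the appearance of the core in an ER network is exactly the point at which dissection stops being efficient. Above it, the smallest-degree rule of Ref. [2] is within a constant factor of the best rule, and both have the same order of cost as dense elimination. The proofs also apply to random $r$-regular graphs for every fixed $r\ge3$ (Supplementary Note 1).

The bound concerns elimination, and other ways of finding the rank can be faster. For unweighted ER networks over the reals with $c\neq e$, the formula of Ref. [11] gives the correct corank whp in linear time.

Three questions remain. We do not prove a cubic bound for unrestricted real weights chosen after the network is seen. We do not treat orders that postpone the initial leaf removal. Finally, we do not determine the cost at $c=e$, or how the optimal constant vanishes as $c\downarrow e$.

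## Supplementary Note 1: Structure of the core

Fix $c>e$. Let $\Gamma$ be the bipartite graph on $R\cup C$ whose edges are the nonzero entries of $A$, and let $M$ be its number of edges. In the directed case put $G=\Gamma$. In the undirected case let $G$ be the core graph, so that $\Gamma$ is its bipartite double cover.

We write $d_v$ for degrees and $\partial X$ for the set of neighbours of $X$. The cycle rank $\beta$ of a graph is its number of edges, minus its number of vertices, plus its number of components. All lemmas hold whp, with $o(N)$ terms uniform over the sets, fields and weights involved. Every statement about rows has a version for columns. The symbol $C_*$ denotes a constant that may change from line to line.

**Known facts.** We use the following description of the core [4,11]. Given its vertex set and number of edges, $G$ is uniform among graphs of minimum degree at least two (bipartite graphs in the directed case). The ratios $|R|/N$ and $|C|/N$ converge in probability to the same positive constant. The degree distribution on each side converges to a Poisson law of parameter $\lambda=\lambda(c)>0$ conditioned to be at least two. Whether directed self-loops are allowed is immaterial, because their absence has probability bounded away from zero.

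Every degree moment is bounded whp, since this is true of the whole network. We condition on the degrees and generate $G$ by a uniform pairing of half-edges. The pairing is simple with probability bounded away from zero [12], so whp statements transfer. Both $G$ and $\Gamma$ converge locally, in probability, to the unimodular Galton–Watson tree with the limiting degree law.

Let $\phi$ be the generating function of that law, and put

$$g(z)=\frac{\phi'(z)}{\phi'(1)}=\frac{e^{\lambda z}-1}{e^\lambda-1},\qquad \psi(x)=g(1-g(1-x)).$$

Up to an additive constant, $\log\psi'(x)=-\lambda g(1-x)-\lambda x$. Hence

$$\rho:=g'(0)g'(1)=\Big(\frac{\lambda}{2\sinh(\lambda/2)}\Big)^2<1,\qquad \psi'\text{ is strictly log-concave on }(0,1).\tag{1}$$

The Poisson form is used only through (1), which also holds for $g(z)=z^{r-1}$ with $r\ge3$.

**Chains, blocks and clusters.** Call a vertex *light* if it has degree two and *heavy* otherwise. Apart from components that are cycles, the edges split into *chains*, which are paths with heavy ends and light interior. A chain is even or odd according to its number of edges.

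A *block* is a component of the graph formed by the heavy vertices and the even chains. The *skeleton* has the blocks as vertices and the odd chains as edges. In $\Gamma$, the heavy vertices of a block lie on one side, and each odd chain joins a heavy row to a heavy column.

*Clusters* are the classes of the equivalence relation on $R\cup C$ generated by identifying the two neighbours of each light vertex. Let $\operatorname{cl}(T)$ be the number of clusters that meet $T$.

**Lemma 1.**

*(a) For every $\alpha>0$ there is $\alpha'>0$ such that any collection of at most $\alpha'N$ clusters meets fewer than $\alpha N$ edges.*

*(b) Cycle components and blocks that are not trees meet $o(N)$ edges.*

*(c) For every $\eta>0$ there is $\varepsilon_0>0$ such that every set $F$ of at most $\varepsilon_0N$ edges of the skeleton of $\Gamma$ satisfies $\beta(F)\le\eta|F|+o(N)$.*

*Proof.* In the limiting tree, a cluster is explored by a branching process of mean $\rho<1$ whose offspring law has all moments. Its total degree therefore has all moments. Chains are finite, and the heavy vertices of a block lie in one cluster, so blocks are finite too. Local convergence gives (a) and (b).

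Passing to a double cover at most doubles the cycle rank. By (b), it thus suffices to prove (c) for $G$, with a constant multiple of $\eta$ in place of $\eta$. Take $\eta<1$, and choose $p$ with $(1+\eta)(1-2/p)>1$.

Let $L_N\to\infty$ sufficiently slowly, and discard the blocks of skeleton degree above $L_N$. By local convergence they meet $o(N)$ skeleton edges, and the $p$th powers of the remaining skeleton degrees sum to at most $C_*N$. By Hölder's inequality, any $k$ remaining blocks have total degree $D\le C_*N(k/N)^{1-1/p}$.

Condition on the blocks. The ends of the odd chains are then uniformly paired, respecting sides in the directed case, because permuting those half-edges preserves the pairing measure. There are $\Theta(N)$ of them, since every edge between heavy vertices is an odd chain. For $k\le2\varepsilon_0N$, the probability that $k$ given blocks span at least $j=\lceil(1+\eta)k\rceil$ edges is at most

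$$\binom Dj\Big(\frac{C_*D}{N}\Big)^j\le\big(C_*(k/N)^{1-2/p}\big)^j.$$

There are at most $(2eN/k)^k$ choices of blocks. For small $\varepsilon_0$, the union bound summed over $k$ is $o(1)$.

Now remove from $F$ the edges at discarded blocks. Its number of edges exceeds its number of vertices by at most $2\eta|F|$, and the same bound holds for any union of its components. At most $\eta|F|$ components have $1/\eta$ or more edges. The smaller components have total cycle rank $o(N)$, by local convergence. Hence $\beta(F)\le3\eta|F|+o(N)$. ∎

Suppose $F$ includes all odd chains contained in a subgraph $\Omega\subseteq\Gamma$. A cycle uses only whole chains, so adding all blocks and contracting them gives

$$\beta(\Omega)\le\beta(F)+o(N).\tag{2}$$

From now on fix $\eta=1/400$. Choose $\varepsilon>0$ so that any $2\varepsilon N$ vertices meet at most $\varepsilon_0N$ edges. A vector is *short* if it has fewer than $\varepsilon N$ nonzero coordinates.

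## Supplementary Note 2: Short combinations of rows

In this note and the next, $A$ may be any matrix with pattern $\Gamma$, over any field. For $X\subseteq R$, let $\Gamma(X)$ be the subgraph formed by the edges at $X$. A *unique neighbour* of $X$ is a column with exactly one neighbour in $X$. If $X$ is the union of the supports of some vectors $x$ with $\operatorname{supp}(xA)\subseteq T$, then all its unique neighbours lie in $T$.

**Lemma 2.** *For a sufficiently small constant $\delta>0$, the following hold.*

*(a) Every $X\subseteq R$ with $\varepsilon N\le|X|\le2\varepsilon N$ has more than $2\delta N$ unique neighbours.*

*(b) For $|X|\le2\varepsilon N$ and any $T\subseteq C$,*

$$\dim\{x\in\mathbb F^X:\operatorname{supp}(xA)\subseteq T\}\le|T|-\tfrac14\operatorname{cl}(T)+o(N).$$

*(c) If $|T|\le2\delta N$, the short vectors $x$ with $\operatorname{supp}(xA)\subseteq T$ form a subspace $W(T)$. The union of their supports has size less than $\varepsilon N$.*

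*Proof.* Let $|X|\le2\varepsilon N$. Put $b=\sum_{r\in X}(d_r-2)$, let $k$ be the number of components of $\Gamma(X)$, and put $\sigma=b+k$ and $\beta=\beta(\Gamma(X))$. Each odd chain in $\Gamma(X)$ ends at a heavy row of $X$, so there are at most $3b$ of them. Lemma 1(c) and (2) give $\beta\le\sigma/4+o(N)$.

The graph $\Gamma(X)$ has $2|X|+b$ edges, so

$$|\partial X|=|X|+\sigma-\beta.\tag{3}$$

The number of unique neighbours is therefore at least

$$2|\partial X|-(2|X|+b)\ge\sigma-2\beta\ge\sigma/2-o(N).$$

Deleting the heavy rows splits $\Gamma(X)$ into at most $k+2b$ pieces, and the columns of each piece lie in one cluster. Thus $\operatorname{cl}(\partial X)\le2\sigma$. If $|X|\ge\varepsilon N$, Lemma 1(a) shows that $\sigma$ is at least a positive constant times $N$. This proves (a).

For (b), shrink $X$ to the union of the supports of the space in question. Every column in $\partial X\setminus T$ then has at least two neighbours in $X$. After at most $\beta$ of these columns are deleted, the rest form a forest with $X$. The remaining columns, restricted to $X$, are linearly independent: any nonempty set of them spans a forest with a leaf, and that leaf must be a row. By (3), the dimension is at most

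$$|X|-|\partial X\setminus T|+\beta=|T|-|T\setminus\partial X|-\sigma+2\beta.$$

Since $\operatorname{cl}(T)\le|T\setminus\partial X|+2\sigma$, this proves (b).

For (c), suppose the union of supports has size at least $\varepsilon N$. Adding the supports one at a time gives a set of size between $\varepsilon N$ and $2\varepsilon N$ whose unique neighbours lie in $T$. This contradicts (a). So the union is smaller than $\varepsilon N$, and all linear combinations are short. ∎

Put $m=\lfloor\delta N\rfloor$. Let $R_t,C_t$ be the rows and columns used by the first $t$ pivots in the core. The matrix $A[R_t,C_t]$ is invertible. For each remaining row $r$ there is a unique vector $x$, supported on $R_t\cup\{r\}$, such that $x_r=1$ and $xA$ vanishes on $C_t$. We call it the *multiplier* of $r$. The current row $r$ is $xA$, and the multipliers of the remaining rows are linearly independent. Column multipliers are defined in the same way.

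**Proof of Theorem 3.** Take $t=\min(\operatorname{rank}A,|C|-m)$. Put $T=\emptyset$ if $t=\operatorname{rank}A$, and $T=C\setminus C_t$ otherwise. There are at least $m-o(N)$ row multipliers at time $t$, and all satisfy $\operatorname{supp}(xA)\subseteq T$. By Lemmas 2(b,c) and 1(a), $m-\dim W(T)$ is at least a positive constant times $N$. Hence some multiplier is not short.

The first multiplier that fails to be short is a combination of two short ones. Its support has size between $\varepsilon N$ and $2\varepsilon N$, so its row has more than $2\delta N$ nonzero entries by Lemma 2(a). ∎

The last step is the width argument familiar from proof complexity [13].

## Supplementary Note 3: Short rows and short columns together

A pivot is cheap if either its row or its column is sparse. We therefore need a joint bound for the two sides.

**Lemma 3.** *There is $\alpha_0>0$ with the following property. Suppose $A[R_t,C_t]$ is invertible and $T=C\setminus C_t$ has $m$ elements. Put $T'=R\setminus R_t$. Let $U\subseteq W(T)$ and $U'\subseteq W(T')$ be subspaces with $xAy=0$ for all $x\in U$, $y\in U'$. Then*

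$$\Delta:=m-\dim U-\dim U'\ge\alpha_0N.$$

*Proof.* Here $|T'|=m+o(N)$, so $W(T')$ is defined by the column version of Lemma 2(c). Let $X\subseteq R$ and $Y\subseteq C$ be the unions of the supports of $U$ and $U'$. Both have size less than $\varepsilon N$. Put $\Omega=\Gamma(X)\cup\Gamma(Y)$.

Let $\mathcal E$ be the set of edges meeting $T\cup T'$, and let $\tau$ be the least number of clusters that meet every edge of $\mathcal E$. By Lemma 1(a), $\tau$ is at least a positive constant times $N$. We prove that $\Delta\ge\tau/16-o(N)$.

*Step 1: $\Omega$ has few cycles compared with $\tau$.* For each cluster outside the cycle components, there is a block such that every edge meeting the cluster lies on a chain with an end in that block. If the cluster has heavy vertices, this is their block. Otherwise the cluster lies inside an even chain, and we take the block containing that chain.

Mark these blocks for the $\tau$ chosen clusters, and also mark the $o(N)$ blocks that are not trees. Call a chain *clean* if neither end is in a marked block. A clean chain contains no vertex of $T\cup T'$.

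No column outside $T$ is a unique neighbour of $X$. Hence a clean chain that shares an edge with $\Gamma(X)$ lies entirely in $\Gamma(X)$. Let $F_0$ be the set of odd chains sharing an edge with $\Omega$, so that $|F_0|\le\varepsilon_0N$. Consider a clean odd chain in $\Gamma(X)$.

- At its row end, membership in $X$ propagates along the even chains to all heavy rows of the block. So all odd chains at that block belong to $F_0$. There are at least three, because the block is a tree.
- At its column end, the heavy column has a second edge in $\Gamma(X)$. Continue in $\Gamma(X)$ without backtracking. The block is a finite tree that avoids $T$, so the walk reaches a second odd chain of $F_0$.

The same holds for $\Gamma(Y)$ with the sides exchanged. Thus the two ends of any clean edge of $F_0$ have degrees at least two and three in $F_0$.

Delete from $F_0$ the edges at unmarked blocks of degree one, and call the result $F$. This preserves the cycle rank. The deleted edges are not clean, so their other ends are marked, and no other unmarked block changes degree. For each edge of $F$, the reciprocal degrees of its unmarked ends now sum to at most $1/2+1/3$. Hence $F$ has at most $\frac56|F|+\tau+o(N)$ vertices, and

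$$|F|/6-\tau-o(N)\le\beta(F)\le\eta|F|+o(N).$$

It follows that $|F|\le7\tau+o(N)$. By (2),

$$\beta(\Omega)\le\tau/32+o(N).\tag{4}$$

*Step 2: passage to indeterminate weights.* Let $B$ have independent indeterminates on the edges of $\Gamma$. Rescale its rows and columns so that it agrees with $A$ on a spanning forest of $\Omega$. After extending scalars, restrict $U$ and $U'$ to the vectors that vanish at the ends of the other $\beta(\Omega)$ edges of $\Omega$. The two matrices act identically on these vectors. Undoing the scaling gives a pair of spaces for $B$, still supported on $X$ and $Y$, with the same vanishing and orthogonality properties. The total dimension has fallen by at most $2\beta(\Omega)$.

By Lemma 4(a) below, whose proof is independent of this note, $\Gamma$ has a matching that misses $o(N)$ vertices. We can therefore make $B$ square and invertible by adding $o(N)$ rows or columns and $o(N)$ new indeterminate entries. This costs the pair a further $o(N)$ dimensions and changes Lemma 2(b) only in its error term. The submatrix $B_t=B[R_t,C_t]$ is invertible, since it specializes to $A[R_t,C_t]$.

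Put $H=B^{-1}-B_t^{-1}$, where the second matrix is padded with zeros. The spaces

$$\{x:xB=0\text{ on }C_t\},\qquad\{y:By=0\text{ on }R_t\}$$

have dimension $m+o(N)$ and are dual under the pairing $xBy$. The block inversion formula gives $H=\sum_i y_ix_i$ for any dual bases $(x_i)$, $(y_i)$.

Our two subspaces are orthogonal, so we can choose dual bases in which they are spanned by basis vectors with disjoint index sets. The corresponding terms $y_ix_i$ vanish on $Y^c\times X^c$. Consequently

$$\operatorname{rank}H[Y^c,X^c]\le\Delta+2\beta(\Omega)+o(N).\tag{5}$$

*Step 3: differentiation.* Take new indeterminates $z_e$ and apply the derivation $\sum_{e\in\mathcal E}z_e\,\partial/\partial B_e$. It annihilates $B_t$. It therefore sends $H[Y^c,X^c]$ to

$$-\sum_{e=(i,j)\in\mathcal E}z_e\,u_iv_j,\qquad u_i=B^{-1}[Y^c,i],\quad v_j=B^{-1}[j,X^c].\tag{6}$$

A derivation at most doubles the rank, by the product rule applied to a rank factorization.

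We use the linear form of the matroid intersection theorem [14]: a combination of matrices $u_ev_e$ with independent indeterminate coefficients has rank

$$\min_{\mathcal E=\mathcal E_1\sqcup\mathcal E_2}\big(\dim\operatorname{span}\{u_e:e\in\mathcal E_1\}+\dim\operatorname{span}\{v_e:e\in\mathcal E_2\}\big).$$

Take a minimizing partition for (6). Let $I$ be the rows met by $\mathcal E_1$ and $J$ the columns met by $\mathcal E_2$. Linear relations among the $v_j$, $j\in J$, correspond to vectors $x$ supported on $X$ with $\operatorname{supp}(xB)\subseteq J$. By Lemma 2(b), these $v_j$ span at least $\operatorname{cl}(J)/4-o(N)$ dimensions. The analogous bound holds for the $u_i$, $i\in I$.

The set $I\cup J$ meets every edge of $\mathcal E$, so (6) has rank at least $\tau/4-o(N)$. With (4) and (5), this gives

$$\Delta\ge\tau/8-2\beta(\Omega)-o(N)\ge\tau/16-o(N).\qquad∎$$

## Supplementary Note 4: Expansion of large sets

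We use a theorem of Bordenave, Lelarge and Salez [15, Theorem 2]. Suppose finite graphs converge locally to a unimodular Galton–Watson tree whose degree law has finite mean and generating function $\phi$. Then the fraction of vertices missed by a maximum matching tends to $\max_{[0,1]}f_\phi$, where

$$f_\phi(x)=x\phi'(1-x)+\phi(1-x)+\phi\Big(1-\frac{\phi'(1-x)}{\phi'(1)}\Big)-1.$$

**Lemma 4.**

*(a) $\Gamma$ has a matching that misses $o(N)$ vertices.*

*(b) For every $\alpha>0$ there is $\gamma>0$ such that every $Y\subseteq C$ with $\alpha N\le|Y|\le|C|-\alpha N$ satisfies $|\partial Y|\ge|Y|+4\gamma N$.*

*Proof.* We have $f_\phi(0)=f_\phi(1)=0$ and $f_\phi'(x)=\phi''(1-x)(\psi(x)-x)$. The function $\psi'$ equals $\rho<1$ at both endpoints and has integral one. By (1), $\psi'-1$ has signs $-,+,-$ in that order. Hence $\psi(x)-x$ is first negative and then positive, and

$$f_\phi<0\quad\text{on }(0,1).\tag{7}$$

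This gives (a), which goes back to Karp and Sipser [3]. For (b), we show that a set with poor expansion would make the matching too sensitive to random deletions.

*Step 1: edge expansion.* We claim that there is $\xi>0$ such that at least $\xi N$ edges leave every vertex set $S$ of $\Gamma$ with at least $\alpha N$ vertices inside and outside.

Label each vertex $v$ of $G$ by $\ell(v)$, which records the copies of $v$ that lie in $S$. There are two labels in the directed case and four in the undirected case. Let $p_\ell$ be the fraction of half-edges with label $\ell$. An edge of $G$ contributes nothing to the cut only if it joins equal labels (directed case), or joins $00$ to $00$, $11$ to $11$, or $01$ to $10$ (undirected case).

If the cut is smaller than $\xi N$, then $p_{01}=p_{10}+O(\xi)$ in the undirected case. In both cases, for small $\xi$, the size condition on $S$ then gives $\max_\ell p_\ell\le1-\alpha''$, with $\alpha''>0$ independent of $\xi$.

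Choose the half-edges of the exceptional edges and apply Stirling's formula to the rest. A given labelling has a cut smaller than $\xi N$ with probability at most

$$e^{\omega(\xi)N+o(N)}\prod_vp_{\ell(v)}^{d_v/2},$$

where $\omega(\xi)\to0$ as $\xi\to0$. The sum of these products over labellings with given $(p_\ell)$ is at most $\prod_v\sum_\ell p_\ell^{d_v/2}$. Each factor is at most one, and each heavy vertex contributes at most $(1-\alpha'')^{1/2}$. There are linearly many heavy vertices and polynomially many vectors $(p_\ell)$. The claim follows for small $\xi$.

Apply it to $S=Y\cup\partial Y$. This gives

$$\sum_{r\in\partial Y}d_r-\sum_{j\in Y}d_j\ge\xi N.\tag{8}$$

*Step 2: random deletion.* Keep each vertex $v$ of $\Gamma$ independently with probability $(1-p)^{d_v}$. A matching in the remaining graph misses at least as many vertices as the surviving part of $Y$ exceeds that of $\partial Y$. By (8) and the bounded second moment, the expected number missed, given $\Gamma$, is at least

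$$|Y|-|\partial Y|+(p\xi-C_*p^2)N.\tag{9}$$

The remaining graph converges locally to the unimodular Galton–Watson tree with generating function

$$\phi_p(z)=\frac{\phi((1-p)(1-w+wz))}{\phi(1-p)},\qquad w=(1-p)g(1-p).$$

Since $\phi(0)=\phi'(0)=0$, we have $\phi_p(0)=O(p^2)$ and $\phi_p'(0)=O(p)$. Substitution shows that $f_{\phi_p}(0)$ and $f_{\phi_p}(1)$ are $O(p^2)$. By smoothness, $f_{\phi_p}=f_\phi+ph+O(p^2)$ uniformly, where $h$ is continuous and $h(0)=h(1)=0$. Together with (7), this gives $\max f_{\phi_p}=o(p)$ as $p\to0$.

By the matching formula, (9) is at most $2N\max f_{\phi_p}+o(N)$. For a small fixed $p$, it follows that $|\partial Y|-|Y|\ge p\xi N/2$. ∎

## Supplementary Note 5: Proof of Theorem 2

Take $\gamma<1$ from Lemma 4(b). By local convergence, whp $G$ has at most $\gamma N$ vertex-disjoint cycles. We count the simple pairings that have this property, satisfy Lemma 4(b), and admit a weighting and a space $V$ as in the theorem. A constant $\theta>0$ will be chosen last, and $K=\lfloor1/\theta\rfloor+1$.

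*Step 1: removing large classes of proportional coordinates.* Group the columns $j$ for which $y\mapsto y_j$ is nonzero on $V$ into classes of proportional functionals. If a class has total degree at least $\theta M$, replace $V$ by the hyperplane on which that class vanishes, and regroup. The classes removed in this way are disjoint, so there are at most $1/\theta$ replacements. We obtain a nonzero space $V$ with properties 1–3 in which every class has total degree less than $\theta M$.

Let $Y$ be the union of the supports of $V$, and let $D$ be the row set in property 3. Put $Q_0=\partial Y\setminus D$. Lemma 4(b) gives $|Q_0|\ge|Y|+3\gamma N$. Every row of $Q_0$ annihilates $V$, so it has at least two neighbours in $Y$. For the rest of the proof, rows are restricted to $Y$, and rows and columns are viewed as vertices of $G$.

*Step 2: finding redundant rows.* In the undirected case, hiding an edge affects the rows at both of its ends. We therefore need rows that remain in the span of the others when both ends are removed.

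For $Q\subseteq Q_0$, the space of linear relations among the rows of $Q$ has dimension at least $|Q|-|Y|$. Its nonzero coordinate functionals fall into at least that many proportionality classes. Suppose a row $r$ in one of these classes has a neighbour $j\in Y$ outside the class. Then some relation involves $r$ but not $j$, so

$$\text{row }r\text{ lies in the span of the rows of }Q\setminus\{r,j\}.\tag{10}$$

A class with no such pair induces a subgraph of $G$ of minimum degree at least two, and so contains a cycle. There are at most $\gamma N$ such classes. Thus (10) holds for at least $|Q|-|Y|-\gamma N$ adjacent pairs $(r,j)\in Q_0\times Y$.

Put each vertex of $G$ into a set $Z$ independently with probability $\gamma$, and take $Q=Q_0\setminus Z$. The expected number of adjacent pairs satisfying (10) is at least $\gamma N$. For a given pair, (10) is independent of whether $r$ and $j$ belong to $Z$. So for some $Z$, at least $\gamma^3N$ pairs satisfy (10) and have both ends in $Z$.

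The ends of a maximal matching among these edges meet all of them. Since $\sum_vd_v^2=O(N)$, the Cauchy–Schwarz inequality shows that this matching has linear size. We obtain $k=\lfloor\zeta N\rfloor\le M/4$ vertex-disjoint edges $(r_i,j_i)$, where $\zeta>0$ does not depend on $\theta$. None of them meets $Q$, each $j_i$ is in $Y$, and each row $r_i$ is in the span of the rows of $Q$.

*Step 3: counting.* Cut these $k$ edges and record:

- the cut half-edges at the $r_i$ and at the $j_i$, as two unordered sets;
- the sets $Y$ and $Q$;
- the pairing of all other half-edges;
- the weights of the uncut edges.

Apart from the pairing, there are at most $C_*^N$ possible records, with $C_*$ depending only on $c$ and $q$. This is where the lists are used. The number of pairings of the uncut half-edges is at most $(M-2k)^{-k}\le(2/M)^k$ times the number of all pairings.

The record determines the space

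$$V^*=\{y\in\mathbb F^Y:A[Q,Y]y=0\}\supseteq V.$$

For each $r_i$, it also determines the functional

$$L_i(y)=\sum_{j\in Y\setminus\{j_i\}}A_{r_ij}y_j,$$

because this sum involves exactly the uncut edges from $r_i$ to $Y$. Row $r_i$ annihilates $V^*$, so $y_{j_i}$ is a nonzero multiple of $L_i$ on $V^*$. All columns of $Y$ with that property lie in a single class from Step 1. The cut half-edge at $r_i$ therefore has fewer than $\theta M$ possible partners, and the record determines this set of candidates.

Each record that occurs thus comes from at most $(\theta M)^k$ of the pairings being counted. Their total probability is at most $C_*^N(2\theta)^k$, which tends to zero for small enough $\theta$. The proof for the transpose is the same. ∎

## Supplementary Note 6: Proof of Theorem 1 and the Corollary

Take $\alpha=\min(\varepsilon,\delta/5,\alpha_0/4)$, and let $\gamma,K$ be given by Theorem 2. Fix an admissible weighting and a dissection.

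We first show that $\operatorname{rank}A\ge|C|-2\alpha N$. Otherwise, the kernel vectors that vanish on $\lceil\alpha N\rceil$ chosen columns form a space of dimension at least $\alpha N-1$. By Lemma 2 with $T=\emptyset$, the short kernel vectors form a space of dimension $o(N)$. A $K$-dimensional subspace of the first space that meets the second trivially contradicts Theorem 2.

Put $t=|C|-m$, $T=C\setminus C_t$ and $T'=R\setminus R_t$. Consider the steps $s$ in the window

$$t<s\le|C|-2\alpha N.$$

Let $x^s$ and $y^s$ be the multipliers of the pivot row and pivot column at step $s$. The two degrees of the pivot are the numbers of nonzero entries of $x^sA$ and $Ay^s$. These vectors are supported on $T$ and $T'$, respectively. Each family of multipliers is linearly independent, by triangularity. Moreover,

$$x^sAy^{s'}=0\qquad(s\ne s').\tag{11}$$

Indeed, if $s<s'$, then $x^s$ is supported on $R_s$, where $Ay^{s'}$ vanishes. The other case is symmetric.

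Let $\mathcal S_1$ be the steps in the window whose row has at most $\gamma N/K$ nonzero entries. Let $\mathcal S_2$ be the other steps in the window whose column has at most $\gamma N/K$ nonzero entries.

The vectors $y^s$, $s\in\mathcal S_2$, span fewer than $K$ dimensions modulo $W(T')$. To see this, suppose $K$ of them are independent modulo $W(T')$, and let $V$ be their span. No nonzero vector of $V$ is short. All of $V$ vanishes on the columns that are still unpivoted at the end of the window. Finally, $AV$ is supported on at most $\gamma N$ rows. This contradicts Theorem 2. Since $|R|=|C|+o(N)$, the same argument applies to the $x^s$, $s\in\mathcal S_1$, modulo $W(T)$.

By (11), the spaces

$$U=\operatorname{span}\{x^s:s\in\mathcal S_1\}\cap W(T),\qquad U'=\operatorname{span}\{y^s:s\in\mathcal S_2\}\cap W(T')$$

satisfy the hypothesis of Lemma 3. Hence

$$|\mathcal S_1|+|\mathcal S_2|\le\dim U+\dim U'+2K\le m-4\alpha N+2K.$$

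The window contains at least $m-2\alpha N-1$ steps. For large $N$, at least $\alpha N$ of them therefore have both degrees above $\gamma N/K$. Theorem 1 follows with $a=\min(\alpha,\gamma/K)$. ∎

**Proof of the Corollary.** For $c<e$, the core is whp a disjoint union of cycles, possibly empty [4,11]. Its matrix has at most two nonzero entries in each row and column. Pivots preserve this property, so each costs at most one.

For $c>e$, Theorem 1 gives a cost of at least $aN(aN-1)^2$, and no dissection costs more than $N^3$. A pivot with both degrees at least $aN$ changes at least $(aN-1)^2$ entries. Each changed entry is nonzero before or after the step, so one of the two matrices has at least $(aN-1)^2/2$ nonzero entries.

Finally, extend a stalled restricted dissection to a complete one. All the pivots supplied by Theorem 1 occur in the extension, and each lowers the rank by one. ∎
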